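\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bL}{\boldsymbol{\mathcal L}}
\newcommand{\oL}{\overline{\mathcal L}}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\hTh}{\widehat{\boldsymbol\Theta}}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Asm}{Assumption}
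\allowdisplaybreaks

\title{A Fourth-Moment Proof for the Detection of Malicious Agents in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social learning, networked agents test hypotheses by exchanging beliefs. Shumovskaia, Kayaalp, and Sayed gave an algorithm that recovers the state behind each agent's data from these beliefs, and so locates malicious agents. Their bound on its probability of error rests on a separate mean-square analysis of a graph learning method. In this work, we prove the bound directly from one scalar recursion for a fourth moment. The proof uses no earlier convergence result and no separation principle. It also shows that the leading term of the bound, of order $1/M$ in the window length $M$, can be deleted.
\end{abstract}

\section{Introduction and Related Work}

Non-Bayesian social learning~\cite{jadbabaie,asl} lets each agent in a network update a belief from private data and then pool it with the beliefs of its neighbors. Pooling can conceal an agent whose data come from a different hypothesis than everyone else's. The algorithm of~\cite{detect} exposes such agents by inverting the pooling step. It learns the combination matrix by stochastic gradient descent, subtracts the influence of the neighbors, and averages what remains over a window of length $M$. The main result, \cite[Theorem~1]{detect}, bounds the probability that an agent is assigned a wrong hypothesis.

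The only proof we know of is the original one, which delegates most of the work to the mean-square bound~\cite[Theorem~2]{influencers}. That bound ends a development in four appendices: a law of large numbers for the beliefs, a study of a risk function and the bias of its minimizer, a steady-state analysis of the learned matrix, and a transfer to the log-likelihoods. It also postulates a \emph{separation principle}, which treats the estimation error as independent of recent beliefs. The passage to probabilities in~\cite{detect} then uses the mean-square bound as a bound on the mean absolute error, and multiplies the probabilities of two events that need not be independent. Chebyshev's inequality and a union bound would replace these steps, but would put the square of the Kullback--Leibler (KL) divergence in the leading term, where the theorem has its first power.

In this work, we replace the whole chain by one estimate. The obstacle in a mean-square analysis is that the averaged noise in the window is correlated with the regressor, and this correlation must be computed to reach the order $1/M^2$. The \emph{fourth} moment of the averaged noise is of order $1/M^2$ already. If we track the fourth moment of the error, we can therefore treat this noise as an arbitrary disturbance and never compute the correlation.

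The ingredients are standard. Srikant and Ying~\cite{srikant} bound higher moments in linear stochastic approximation through the drift of a Lyapunov function, conditioning one mixing time into the past. In comparison, we need only a lower bound on a variance, so one time step suffices and no mixing estimate appears. This lower bound is a conditional excitation property of the kind used by Guo~\cite{guo}. Handling a disturbance by completing a square is familiar from the robustness theory of the LMS filter~\cite{hassibi}. From~\cite{influencers} we keep the centered regressor, and from~\cite{detect} the observation that a wrong decision forces an estimation error of half a KL divergence. No result of these works is used in our proofs.

\section{Social Learning Model}

There are $N$ agents and a finite set of hypotheses $\Theta=\{\theta_0,\dots,\theta_H\}$. The combination matrix $A=[a_{\ell k}]$ has nonnegative entries, and each of its columns sums to one. At time $i\ge1$, agent $k$ observes $\bzeta_{k,i}$ with law $L_k(\theta_k^\star)$, where $\theta_k^\star\in\Theta$ is its own true state. The vectors $(\bzeta_{k,i})_k$ are i.i.d.\ over $i$; their components may be dependent. We write $\F_i$ for the $\sigma$-field of all observations up to time $i$.

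Starting from fixed positive beliefs $\bmu_{k,0}$, and with a parameter $\delta\in(0,1)$, the agents form public and private beliefs on $\Theta$ by the rule of~\cite{asl}:
\begin{align}
\bpsi_{k,i}(\theta)&\propto L_k^{\delta}(\bzeta_{k,i}\mid\theta)\,\bmu_{k,i-1}^{1-\delta}(\theta),\\
\bmu_{k,i}(\theta)&\propto\textstyle\prod_{\ell}\bpsi_{\ell,i}^{a_{\ell k}}(\theta).
\end{align}
As in~\cite{explain}, introduce the $N\times H$ matrices
\begin{equation}
[\bLam_i]_{k,j}\triangleq\log\frac{\bpsi_{k,i}(\theta_0)}{\bpsi_{k,i}(\theta_j)},\;\;
[\bL_i]_{k,j}\triangleq\log\frac{L_k(\bzeta_{k,i}|\theta_0)}{L_k(\bzeta_{k,i}|\theta_j)}.
\end{equation}
Entries with $j=0$, here and in the estimates below, are read as zero. The normalizing factors cancel in these ratios, so for $i\ge2$,
\begin{equation}
\bLam_i=(1-\delta)A^\T\bLam_{i-1}+\delta\bL_i.
\label{eq:model}
\end{equation}

\section{Inverse Modeling}

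An observer who sees the public beliefs, but not $A$, wishes to find the sets $\Theta_k^\star\triangleq\{\theta: L_k(\theta)=L_k(\theta_k^\star)\}$. Let
\begin{equation}
\oL\triangleq\E\bL_i,\qquad \bV_i\triangleq\bL_i-\oL,\qquad \R\triangleq\E\,\bV_i\bV_i^\T.
\end{equation}

\begin{Asm}[\textbf{Bounded likelihoods}]\label{asm:b}
For some $b<\infty$, we have $|\log (L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le b$ for all $k,\zeta,\theta,\theta'$.
\end{Asm}

\begin{Asm}[\textbf{Positive-definite covariance}]\label{asm:tau}
For some $\tau>0$, we have $\R\succeq\tau I$.
\end{Asm}

These are Assumptions 1 and 2 of~\cite{influencers}. The work~\cite{detect} restates the first and inherits the second through the theorem it imports. Section~\ref{sec:singular} shows that the second can be relaxed, but that the bound of~\cite{detect} is false if it is simply omitted.

Fix a learning rate $\mu>0$ and a window length $M\ge1$, and set
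\begin{equation}
\bB_i\triangleq\frac1M\sum_{t=i-M}^{i-1}\bLam_t,\qquad \bDel_i\triangleq\bLam_i-\bB_i.
\end{equation}
Algorithm 1 of~\cite{detect} starts from fixed initial guesses once a full window is available, and iterates
\begin{align}
\bA_{i+1}&=\bA_i+\mu(1-\delta)\bDel_i\nonumber\\
&\qquad\times\big(\bLam_{i+1}-(1-\delta)\bA_i^\T\bLam_i-\delta\widehat\bL_i\big)^\T,
\label{eq:algA}\\
\widehat\bL_i&=\frac1{\delta M}\sum_{t=i-M+1}^{i}\big(\bLam_t-(1-\delta)\bA_i^\T\bLam_{t-1}\big).
\label{eq:algL}
\end{align}
If stopped at time $i$, it returns for agent $k$ the hypotheses $\theta_j$ that maximize the number of indices $j'$ with $[\widehat\bL_i]_{k,j'}>[\widehat\bL_i]_{k,j}$. Equivalently, it returns
\begin{equation}
\hTh_{k,i}=\big\{\theta_j:[\widehat\bL_i]_{k,j}\le[\widehat\bL_i]_{k,j'}\text{ for }0\le j'\le H\big\}.
\label{eq:rule}
\end{equation}
As in~\cite{detect,influencers}, performance is measured in the steady state, $i\to\infty$.

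\begin{Thm}[\textbf{Probability of error}]\label{thm:main}
Let Assumptions~\ref{asm:b} and~\ref{asm:tau} hold. Fix an agent $k$ and $\theta\notin\Theta_k^\star$, and let $D\triangleq\KL(L_k(\theta_k^\star)\,\|\,L_k(\theta))>0$. For all $\mu>0$, $\delta\in(0,1)$, and $M\ge1$,
\begin{equation}
\limsup_{i\to\infty}\PP\big\{\theta\in\hTh_{k,i}\big\}\le C_0\Big(\frac{\mu}{\delta^2}+\frac1{\delta^4M^2}\Big),
\label{eq:main}
\end{equation}
where $C_0$ depends only on $N,H,b,\tau,D$. In particular, the left side obeys the bound of~\cite[Theorem~1]{detect}, namely
\begin{multline}
\frac4M\Tr(\R)\sum_{\theta^\star\in\Theta_k^\star}\KL^{-1}\big(L_k(\theta^\star)\,\|\,L_k(\theta)\big)\\
+O(\mu/\delta^2)+O\big(1/(\delta^5M^2)\big).
\label{eq:old}
\end{multline}
\end{Thm}

\begin{proof}
Norms and inner products are Frobenius. The letter $C$ denotes constants that depend only on $N,H,b,\tau$ and may change between lines. We may assume $\mu\le c\delta^2$ for a small constant $c>0$ of the same kind, since otherwise~\eqref{eq:main} is trivial once $C_0\ge1/c$.

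First, we write the algorithm in terms of its error. Let $\eta\triangleq\mu(1-\delta)^2$, $\nu\triangleq\tau\delta^2$, and
\begin{equation}
\bZ_i\triangleq\frac{1-\delta}{\delta}(A-\bA_i),\qquad
\bS_i\triangleq\frac1M\sum_{t=i-M+1}^{i}\bV_t.
\end{equation}
Substituting~\eqref{eq:model} into~\eqref{eq:algL}, and then into~\eqref{eq:algA}, gives
\begin{align}
\widehat\bL_i-\oL&=\bS_i+\bZ_i^\T\bB_i,
\label{eq:errL}\\
\bZ_{i+1}&=\bZ_i-\eta\,\bDel_i(\bY_i-\bS_i+\bV_{i+1})^\T,
\label{eq:errZ}
\end{align}
where $\bY_i\triangleq\bZ_i^\T\bDel_i$. Each $\bZ_i$ is bounded and $\F_i$-measurable. We will estimate $m_i\triangleq\E\|\bZ_i\|^4$.

The rows of $A^\T$ are probability vectors, so by~\eqref{eq:model} the entries of $\bLam_i$ lie in $[-2b,2b]$ after some deterministic time. Hence, for large $i$, the matrices $\bV_i,\bS_i,\bB_i,\bDel_i$ have norm at most $K\triangleq4b\sqrt{NH}$. Then~\eqref{eq:errZ} gives $\|\bZ_{i+1}-\bZ_i\|\le2K^2\eta(1+\|\bZ_i\|)$. Taking $c\le1/(4K^2)$ and using the triangle inequality for the backward step, we get
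\begin{equation}
\|\bZ_{i\pm1}-\bZ_i\|\le4K^2\eta\,(1+\|\bZ_i\|).
\label{eq:step}
\end{equation}
Also, $\E\langle\bV_p,\bV_q\rangle\langle\bV_r,\bV_s\rangle=0$ whenever some index occurs only once. At most $3M^2$ quadruples in the window remain, so
\begin{equation}
\E\|\bS_i\|^4\le3K^4/M^2.
\label{eq:S}
\end{equation}

Next, we use the newest observation to bound $\bY_i$ from below. By~\eqref{eq:model}, $\bDel_i$ is $\delta\bV_i$ plus an $\F_{i-1}$-measurable matrix. Since $\bV_i$ is centered and independent of $\F_{i-1}$, every fixed matrix $Z$ satisfies
\begin{equation}
\E\big[\|Z^\T\bDel_i\|^2\,\big|\,\F_{i-1}\big]\ge\delta^2\Tr(Z^\T\R Z)\ge\nu\|Z\|^2.
\label{eq:excite}
\end{equation}
Thus the quartic $g_i(Z)\triangleq\|Z\|^2\|Z^\T\bDel_i\|^2-\nu\|Z\|^4$ has $\E g_i(\bZ_{i-1})\ge0$. Its gradient has norm at most $C\|Z\|^3$, so~\eqref{eq:step} gives $|g_i(\bZ_i)-g_i(\bZ_{i-1})|\le C\eta(1+\|\bZ_i\|^4)$. Therefore
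\begin{equation}
\E\big[\|\bZ_i\|^2\|\bY_i\|^2\big]\ge\nu m_i-C\eta(1+m_i).
\label{eq:lower}
\end{equation}

Now expand $\|\bZ_{i+1}\|^4$ around $\bZ_i$. The function $\|Z\|^4$ has gradient $4\|Z\|^2Z$ and Hessian at most $12\|Z\|^2I$. By~\eqref{eq:errZ} and~\eqref{eq:step},
\begin{multline}
\|\bZ_{i+1}\|^4\le\|\bZ_i\|^4-4\eta\|\bZ_i\|^2\langle\bY_i,\bY_i-\bS_i+\bV_{i+1}\rangle\\
+C\eta^2(1+\|\bZ_i\|^4).
\end{multline}
The term containing $\bV_{i+1}$ has mean zero. To the others we apply
\begin{align*}
2\langle\bY_i,\bY_i-\bS_i\rangle&\ge\|\bY_i\|^2-\|\bS_i\|^2,\\
2\|\bZ_i\|^2\|\bS_i\|^2&\le\nu\|\bZ_i\|^4+\|\bS_i\|^4/\nu.
\end{align*}
Taking expectations, and then using~\eqref{eq:S} and~\eqref{eq:lower}, we obtain
\begin{align}
m_{i+1}&\le m_i-2\eta\,\E\big[\|\bZ_i\|^2\|\bY_i\|^2\big]+\eta\nu m_i\nonumber\\
&\qquad+(\eta/\nu)\,\E\|\bS_i\|^4+C\eta^2(1+m_i)\nonumber\\
&\le(1-\eta\nu+C\eta^2)\,m_i+C\eta^2+\frac{C\eta}{\nu M^2}.
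\end{align}
Since $\eta\le c\nu/\tau$, the coefficient of $m_i$ lies in $[0,1-\eta\nu/2]$ when $c$ is small. Summing the geometric series yields
\begin{equation}
\limsup_{i\to\infty}m_i\le C\Big(\frac{\mu}{\delta^2}+\frac1{\delta^4M^2}\Big).
\label{eq:moment}
\end{equation}

Finally, let $j$ and $j^\star$ be the indices of $\theta$ and $\theta_k^\star$, so that $[\oL]_{k,j}-[\oL]_{k,j^\star}=D$. If $\theta\in\hTh_{k,i}$, then $[\widehat\bL_i]_{k,j}-[\widehat\bL_i]_{k,j^\star}\le0$ by~\eqref{eq:rule}, and hence $\|\widehat\bL_i-\oL\|\ge D/2$. By Markov's inequality and~\eqref{eq:errL},
\begin{equation}
\PP\big\{\theta\in\hTh_{k,i}\big\}\le8\,(2/D)^4\big(\E\|\bS_i\|^4+K^4m_i\big).
\label{eq:markov}
\end{equation}
With~\eqref{eq:S} and~\eqref{eq:moment}, this proves~\eqref{eq:main}. Bound~\eqref{eq:old} follows because its first term is nonnegative and $\delta^{-4}\le\delta^{-5}$.
\end{proof}

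The constants in the $O(\cdot)$ terms depend on the model, including $D$, as they do in~\cite{detect}. They do not depend on $\mu$, $\delta$, $M$, or the initialization. The graph need not be connected.

\section{Singular Covariance}\label{sec:singular}

This section examines the role of Assumption~\ref{asm:tau} and is not needed for Theorem~\ref{thm:main}. Consider the weaker condition
\begin{equation}
\operatorname{range}(\oL)\subseteq\operatorname{range}(\R).
\label{eq:range}
\end{equation}
It always holds when the observations are independent across agents. Indeed, $\R$ is then diagonal, and $[\R]_{k,k}=0$ makes the likelihood ratios of agent $k$ constant. By Assumption~\ref{asm:b} they are ratios of probability densities with a common support, so they equal one and row $k$ of $\oL$ vanishes.

\begin{Prop}[\textbf{Singular covariance}]
Fix $\delta_0<1$. Under Assumption~\ref{asm:b} and~\eqref{eq:range}, bound~\eqref{eq:main} holds for all $\delta\le\delta_0$, with $C_0$ depending only on $N,H,b,D,A,\R,\delta_0$.
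\end{Prop}

\begin{proof}
Again we may assume $\mu\le c\delta^2$. Let $P$ be the orthogonal projection onto the range of $G\triangleq\sum_{s=0}^{N-1}(A^\T)^s\R A^s$. This range contains the columns of $\bV_i$ almost surely, and it is $A^\T$-invariant by the Cayley--Hamilton theorem. By~\eqref{eq:model}, $(I-P)\bLam_i$ is therefore deterministic and converges geometrically, so $(I-P)\bDel_i\to0$ geometrically. Moreover, $\|\bZ_i\|$ grows at most linearly in $i$, uniformly over sample paths, because $0\preceq I-\eta\bDel_i\bDel_i^\T\preceq I$ for large $i$. Hence $\bW_i\triangleq P\bZ_i$ satisfies~\eqref{eq:errZ}, with $\bY_i=\bW_i^\T\bDel_i$, up to a geometrically vanishing error. This error adds only $o(1)$ to the recursion for $\E\|\bW_i\|^4$.

To replace~\eqref{eq:excite}, we look back $N$ steps. With $F\triangleq(1-\delta)A^\T$, the matrix $\bDel_i$ is $\delta\sum_{s<N}Q_s\bV_{i-s}$ plus an $\F_{i-N}$-measurable matrix, where
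\[
Q_s\triangleq F^s-\frac1M\sum_{t=\max(0,s-M)}^{s-1}F^t.
\]
Induction on $s$ gives $\|Z^\T F^s\R^{1/2}\|\le\sum_{t\le s}\|Z^\T Q_t\R^{1/2}\|$. For $Z=PZ$, it follows that
\begin{align*}
&\E\big[\|Z^\T\bDel_i\|^2\,\big|\,\F_{i-N}\big]\ge\delta^2\sum_{s<N}\|Z^\T Q_s\R^{1/2}\|^2\\
&\qquad\ge\delta^2N^{-2}(1-\delta_0)^{2N}\Tr(Z^\T GZ)\ge\tau'\delta^2\|Z\|^2
\end{align*}
for some $\tau'>0$ depending only on $G$ and $\delta_0$. Take $\nu=\tau'\delta^2$, and compare $g_i(\bW_i)$ with $g_i(\bW_{i-N})$ by applying~\eqref{eq:step} $N$ times. This gives~\eqref{eq:lower}, and then~\eqref{eq:moment}, for $\bW_i$.

So far we have not used~\eqref{eq:range}. Write~\eqref{eq:errL} as
\begin{equation}
\widehat\bL_i-\oL=\bS_i+\bW_i^\T\bB_i+\bZ_i^\T(I-P)\bB_i.
\label{eq:split}
\end{equation}
Under~\eqref{eq:range}, the limit $(I-P)\,\delta\sum_{s\ge0}F^s\oL$ of $(I-P)\bLam_i$ is zero. The last term of~\eqref{eq:split} then tends to zero uniformly, and we conclude as in~\eqref{eq:markov}.
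\end{proof}

With no condition on $\R$, both~\eqref{eq:main} and~\eqref{eq:old} can fail. Take two agents with uniform initial beliefs and all $a_{\ell k}=1/2$. Let both see the same binary observation, with law $(\frac13,\frac23)$, and set
\begin{align*}
L_1(\theta_0)&=(\tfrac13,\tfrac23),& L_1(\theta_1)&=(\tfrac15,\tfrac45),\\
L_2(\theta_0)&=(\tfrac12,\tfrac12),& L_2(\theta_1)&=(\tfrac13,\tfrac23).
\end{align*}
The true states are $\theta_0$ for agent 1 and $\theta_1$ for agent 2. For $v=(1,-1)^\T$, both outcomes give $v^\T\bL_i=\gamma\triangleq\log\frac{10}{9}$. Hence $I-P=vv^\T/2$, $v^\T\bLam_i=\delta\gamma$, and $v^\T\bDel_i=0$.

Start~\eqref{eq:algA} from the identity matrix. Then $v^\T\bA_i=v^\T$ at all times, and the last term of~\eqref{eq:split} equals $-(1-\delta)\gamma v/2$. The other two terms are controlled by~\eqref{eq:S} and by~\eqref{eq:moment} for $\bW_i$. As $\mu\to0$ and $M\to\infty$, the steady-state estimate $[\widehat\bL_i]_{1,1}$ thus concentrates at
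\[
[\oL]_{1,1}-\frac{(1-\delta)\gamma}{2}=\frac13\log\frac{125}{108}-\frac{1-\delta}{2}\log\frac{10}{9}.
\]
For $\delta=0.05$, the first term is below $0.049$ and the subtracted term exceeds $0.05$. Agent 1 is then assigned the wrong hypothesis $\theta_1$ with probability tending to one, while~\eqref{eq:old} tends to zero.

\end{document}
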